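\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[noadjust]{cite}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{A Short Convergence Proof for Distributed Event-Triggered Optimization with Coupled Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Huang, Zeng, Meng and Sun that their event-triggered primal-dual algorithm, with constant step-sizes, converges for convex problems with coupled constraints. We add a shifted copy of the primal-dual variable. In the enlarged space, an iteration is a step that does not increase the Euclidean distance to any saddle point, followed by a summable displacement. The triangle inequality then accounts for the whole effect of event-triggering. The proof is self-contained, allows larger step-sizes and nonmonotone thresholds, and also gives the ergodic $O(1/k)$ rate. Finally, an exactly computed example shows that the constant originally stated for this rate must be changed.
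\end{abstract}

\section{Introduction}
In resource allocation over a network, agents choose private decisions that must jointly satisfy common constraints. For affine equality and nonlinear inequality constraints, \cite{WWL} obtained an $O(1/k)$ rate with communication at every iteration. Huang, Zeng, Meng and Sun \cite{HZMS} proposed a projected algorithm in which an agent transmits its multiplier only after it has moved by more than a threshold. Their main theorem \cite[Theorem 1]{HZMS} states that the iterates converge exactly under constant step-sizes and summable thresholds. Their second theorem gives an ergodic rate.

The update in \cite{HZMS} is of optimistic gradient, or forward-reflected-backward, type. The standard analysis of such updates is that of Malitsky and Tam \cite{MT20}. It adds a cross term and a squared increment to the squared distance, and uses Young's inequality twice, to show that this energy decreases and that it controls the distance. The result was carried to networks by a change of metric in \cite{MT23}, and a similar energy is used with a linesearch in \cite{ADTT}. A short variant, based on an auxiliary sequence and Young's inequality, is given in \cite{TN26}. These works do not treat event-triggering. In \cite{HZMS}, the triggering errors enter the energy inequality multiplied by the unknown distance to a solution, so boundedness needs a separate Gronwall-type argument.

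The analysis is more direct for Tseng's method \cite{Tseng} and for the hybrid proximal extragradient (HPE) method of Solodov and Svaiter \cite{SS}. There the distance to a solution is itself nonincreasing, and summable errors are easy to absorb \cite{Svaiter}. Reflected iterates lack this property \cite{MT20}, although several links are known. The reflected method and Tseng's method are different corrections of one nonlinear step in \cite{MBG}, and members of one generalized scheme in \cite{TN24}. For affine operators, \cite{LSWZZ} shows that the reflected step is nonexpansive in a seminorm on pairs of consecutive iterates.

The observation behind this paper is that the reflected step becomes an HPE step once the variable is doubled, even for nonlinear operators. Our contributions are as follows.
\begin{enumerate}
\item[\textbf{c1)}] We prove the main theorem of \cite{HZMS} from one inner-product inequality and one comparison of lengths. The proof needs no Young's inequality, no lower bound for an energy, no Gronwall-type lemma and no quoted convergence result.
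\item[\textbf{c2)}] The same proof relaxes the step-size condition of \cite{HZMS} to that of the periodic method in \cite{MT23}, and does not need the thresholds to be monotone.
\item[\textbf{c3)}] We derive the $O(1/k)$ rate of \cite[Theorem 2]{HZMS} from the same two inequalities. Our constant is different, and we show that the original one is not valid.
\end{enumerate}

Section II states the problem, Section III the algorithm and the theorems, and Section IV the example. Section V concludes, and the Appendix contains the convergence proofs.

\section{Preliminaries and formulation}
Notation: $\Vert\cdot\Vert$ is the Euclidean norm and $\Vert u\Vert_M^2=u^TMu$. We write $\col$ for stacking vectors, $\bm 1_N$ for the all-ones vector and $\otimes$ for the Kronecker product.

\subsection{Graph theory}
The $N$ agents communicate over a graph with weights $a_{ij}\ge0$ and Laplacian $L$. If the graph is undirected and connected, then $L\otimes I_m$ is symmetric positive semidefinite, with image and kernel
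\[
S=\Big\{s\in\mathbb R^{Nm}:\sum_{i=1}^N s_i=0\Big\},\qquad S^\perp=\{\bm 1_N\otimes\mu:\mu\in\mathbb R^m\}.
\]

\subsection{Convex property}
A differentiable convex function lies above its tangent planes. The projection $\mathcal P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies
\begin{equation}\label{proj}
(u-\mathcal P_C(u))^T(\mathcal P_C(u)-c)\ge0,\qquad c\in C.
\end{equation}

\subsection{Problem formulation}
Let $x=\col(x_i)_{i=1}^N\in\mathbb R^n$ and $\Omega=\Omega_1\times\dots\times\Omega_N$. The problem is
\begin{equation}\label{prob}
\min_{x\in\Omega}\ f(x)=\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad g(x)=\sum_{i=1}^Ng_i(x_i)\le0,\quad h(x)=\sum_{i=1}^Nh_i(x_i)=0,
\end{equation}
where $g_i$ and $h_i$ take values in $\mathbb R^p$ and $\mathbb R^q$. Put $m=p+q$, $\psi_i=\col(g_i,h_i)$, $\psi=\col(g,h)$ and $\Theta=\mathbb R^p_{\ge0}\times\mathbb R^q$. The Lagrangian is $\mathcal L(x,\mu)=f(x)+\mu^T\psi(x)$.

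\begin{Assumption}
The communication graph is connected and undirected.
\end{Assumption}

\begin{Assumption}
(i) Each $\Omega_i$ is closed and convex, $f_i$ and the components of $g_i$ are convex and continuously differentiable on $\Omega_i$, and $h_i$ is affine. (ii) There is a Karush--Kuhn--Tucker (KKT) pair, that is, $(x^*,\mu^*)\in\Omega\times\Theta$ with
\begin{equation}\label{kkt}
\mathcal L(x^*,\mu)\le\mathcal L(x,\mu^*)\qquad\text{for all }x\in\Omega,\ \mu\in\Theta.
\end{equation}
\end{Assumption}

\begin{Remark}
Part (ii) is what \cite{HZMS} draws from Slater's condition. It holds if \eqref{prob} has a solution and some point in the relative interior of $\Omega$ satisfies $g<0$ and $h=0$ \cite[Theorems 28.2 and 28.3]{Rock}. The nonstrict version $g\le0$ printed in \cite{HZMS} is not enough, as $\min\{x:x^2\le0,\ x\in[-1,1]\}$ shows. Assuming (ii) loses nothing, because the iterates cannot converge without it (Remark \ref{nec}).
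\end{Remark}

\section{Main results}
We first recall the algorithm and describe its candidate limits, and then state the convergence results.

\subsection{Distributed algorithm}
Agent $i$ keeps $x_{i,k}$, a multiplier $\lambda_{i,k}\in\mathbb R^m$ and an auxiliary variable $s_{i,k}\in\mathbb R^m$. Its most recently transmitted multiplier is $\tilde\lambda_{i,k}$. Given thresholds $\varepsilon_{i,k}\ge0$, the triggering rule is $\tilde\lambda_{i,0}=\lambda_{i,0}$ and, for $k\ge1$,
\begin{equation}\label{trig}
\tilde\lambda_{i,k}=\begin{cases}\lambda_{i,k},&\Vert\lambda_{i,k}-\tilde\lambda_{i,k-1}\Vert>\varepsilon_{i,k},\\ \tilde\lambda_{i,k-1},&\text{otherwise}.\end{cases}
\end{equation}

\begin{Assumption}
The numbers $E_k=\max_i\varepsilon_{i,k}$ satisfy $\sum_{k\ge0}E_k<\infty$.
\end{Assumption}

Stack the agents' variables and put $e_k=\tilde\lambda_k-\lambda_k$. By \eqref{trig}, $e_0=0$ and $\Vert e_k\Vert\le\sqrt NE_k$. Let $\xi=\col(x,\lambda)$, $\Lambda=\Omega\times\Theta^N$, and
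\[
F(\xi)=F(x,\lambda)=f(x)+\sum_{i=1}^N\lambda_i^T\psi_i(x_i),\qquad \Phi=\col(\nabla_xF,-\nabla_\lambda F).
\]
For step-sizes $\alpha,\beta>0$, write $K=\beta L\otimes I_m$ and $\Phi_k=\Phi(\xi_k)$. The algorithm of \cite{HZMS} is
\begin{subequations}\label{alg}
\begin{align}
\xi_{k+1}&=\mathcal P_\Lambda\Big(\xi_k-\alpha\big(2\Phi_k-\Phi_{k-1}+\col(0,\,s_k+K(\lambda_k+e_k))\big)\Big),\label{alga}\\
s_{k+1}&=s_k+K(\lambda_{k+1}+e_{k+1}).\label{algb}
\end{align}
\end{subequations}
It starts from $s_0=0$ and any point $\xi_{-1}=\xi_0$ at which $\Phi$ is defined. Note that $s_k\in S$ for all $k$.

Let $H(x,\lambda,s)=F(x,\lambda)-\lambda^Ts$. We call $(x^*,\lambda^*,s^*)\in\Lambda\times S$ a \emph{saddle point} if
\begin{equation}\label{saddle}
H(x^*,\lambda,s^*)\le H(x,\lambda^*,s)\qquad\text{for all }(x,\lambda,s)\in\Lambda\times S.
\end{equation}

\begin{Proposition}\label{P1}
Under Assumptions 1--2, a saddle point exists. At every saddle point, $\lambda^*=\bm 1_N\otimes\mu^*$ for a KKT pair $(x^*,\mu^*)$, the point $x^*$ solves \eqref{prob}, and $H(x^*,\lambda^*,s^*)=F(\xi^*)=f(x^*)$.
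\end{Proposition}
\begin{proof}
Given a KKT pair, take $\lambda^*=\bm 1_N\otimes\mu^*$ and $s_i^*=\psi_i(x_i^*)-\psi(x^*)/N$. Then \eqref{saddle} is \eqref{kkt} with $\mu=\frac1N\sum_i\lambda_i$.

At any saddle point, $-(\lambda^*)^Ts$ is bounded below on the subspace $S$, so $\lambda^*=\bm 1_N\otimes\mu^*$ with $\mu^*\in\Theta$. Taking $\lambda=\bm 1_N\otimes\mu$ in \eqref{saddle} gives \eqref{kkt}. Hence $\mu^T\psi(x^*)$ is bounded above on the cone $\Theta$, which means that $x^*$ is feasible. Taking $\mu=0$ gives $f(x^*)\le\mathcal L(x,\mu^*)\le f(x)$ for every feasible $x$. The case $x=x^*$ gives the last assertion.
\end{proof}

\subsection{Convergence analysis}
As in \cite{HZMS}, $\kappa_c>0$ denotes a constant such that
\begin{equation}\label{lip}
\Vert\Phi_{k+1}-\Phi_k\Vert\le\kappa_c\Vert\xi_{k+1}-\xi_k\Vert,\qquad k\ge0.
\end{equation}
The main theorem is proved in Appendix A.

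\begin{Theorem}\label{T1}
Let Assumptions 1--3 hold, let $\kappa_c$ satisfy \eqref{lip}, and let
\begin{equation}\label{step}
\alpha\big(2\kappa_c+\beta\lambda_{\max}(L)\big)<1.
\end{equation}
Then the iterates $(x_k,\lambda_k,s_k)$ of \eqref{trig}--\eqref{alg} converge to a saddle point $(x^*,\lambda^*,s^*)$. In particular, $x^*$ is an optimal solution of \eqref{prob}.
\end{Theorem}

\begin{Remark}
The conditions $\alpha<\frac1{3\kappa_c}$ and $\beta\le\frac{1-3\alpha\kappa_c}{\alpha\lambda_{\max}(L)}$ of \cite{HZMS} give $\alpha(3\kappa_c+\beta\lambda_{\max}(L))\le1$, which implies \eqref{step}. Thus Theorem \ref{T1} contains \cite[Theorem 1]{HZMS}, where $E_k$ is also required to be nonincreasing.
\end{Remark}

\begin{Remark}
In \cite{HZMS}, \eqref{lip} is attributed to the Lipschitz continuity of $\nabla f_i$, $\nabla g_i$ and $g_i$. For nonaffine $g_i$, however, $\nabla g_i(x_i)$ is multiplied by an unbounded multiplier, so $\Phi$ is Lipschitz only on bounded subsets of $\Lambda$. We therefore use nothing beyond \eqref{lip} itself. Appendix C, which the theorems do not depend on, shows that \eqref{lip} and \eqref{step} can also be met for such $g_i$.
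\end{Remark}

We use the two weight matrices of \cite{HZMS},
\[
P=\alpha^{-1}I-\operatorname{diag}(0_{n\times n},K),\qquad W=K^\dagger.
\]
The pseudoinverse $W$ is applied only on $S$, where it is positive definite and agrees with the matrix $W$ of \cite{HZMS}. The following rate is proved in Appendix B.

\begin{Theorem}\label{T2}
In the setting of Theorem \ref{T1}, let $(\xi^*,s^*)$ be any saddle point, and put
\[
R=\big(\Vert\xi_0-\xi^*\Vert_P^2+\Vert s^*\Vert_W^2\big)^{1/2}+3\sqrt{N\beta\lambda_{\max}(L)}\sum_{k\ge0}E_k.
\]
Then the averages $\hat\xi_t=\frac1t\sum_{k=1}^t\xi_k$ satisfy $|F(\hat\xi_t)-F(\xi^*)|\le6R^2/t$ for all $t\ge1$.
\end{Theorem}

\section{Numerical example}
This example explains why Theorem \ref{T2} does not keep the constant of \cite[Theorem 2]{HZMS}. For zero thresholds, that bound reads
\begin{equation}\label{old}
|F(\hat\xi_t)-F(\xi^*)|\le\frac{\Vert\xi_0-\xi^*\Vert_P^2+\rho^2}{2t}\qquad\text{for }\rho>\Vert s^*\Vert.
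\end{equation}
Take two agents with $a_{12}=1$, $\Omega_i=\mathbb R$, $f_i=0$, $h_i(x_i)=x_i$ and no inequality constraint. Then $\kappa_c=1$, and $\alpha=1/4$, $\beta=1/2$ are admissible in \cite{HZMS}. Start both agents at $x_{i,0}=1$, $\lambda_{i,0}=0$. They remain identical, so $s_k=0$, and the limit is $\xi^*=0$, $s^*=0$. The first iterates are exactly
\[
\begin{array}{c|ccccc}
k&1&2&3&4&5\\\hline
64\,x_{i,k}&64&56&44&30&15\\
64\,\lambda_{i,k}&16&32&44&52&56
\end{array}
\]
Hence $F(\hat\xi_5)-F(\xi^*)=2\cdot\frac{209}{320}\cdot\frac{200}{320}=\frac{209}{256}>0.816$. The right side of \eqref{old} is $(8+\rho^2)/10$, which is below $0.807$ for $0<\rho\le1/4$. So \eqref{old} fails, although the order $O(1/t)$ is correct.

\section{Conclusion}
After the primal-dual variable is doubled, the algorithm of \cite{HZMS} alternates between a step that does not increase the distance to any saddle point and a summable displacement. Convergence and the ergodic rate both follow from this description. The convergence proof uses the triggering rule only through $\sum_k\Vert e_k\Vert<\infty$, so it applies to any broadcast rule with that property.

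\appendix

Both theorems rest on the following construction. Put $\nu=\alpha^{-1}-\beta\lambda_{\max}(L)$ and $\theta=2\kappa_c/\nu$. By \eqref{step}, $P\succeq\nu I\succ0$ and $\theta<1$. Equip $\mathbb R^{n+Nm}\times\mathbb R^{n+Nm}\times S$ with the inner product $\langle\cdot,\cdot\rangle$ whose norm is given by
\[
|(\xi,\zeta,s)|^2=\tfrac12\Vert\xi\Vert_P^2+\tfrac12\Vert\zeta\Vert_P^2+\Vert s\Vert_W^2.
\]
Write $[x,\lambda,s]=(\xi,\xi,s)$, where $\xi=\col(x,\lambda)$. This identifies $\Lambda\times S$ with a closed convex set $D$. For $v'=[x',\lambda',s']$ and $v=[x,\lambda,s]$ in $D$, define the gap
\[
G(v',v)=H(x',\lambda,s')-H(x,\lambda',s).
\]
It is continuous, antisymmetric, and convex in $v'$. A point $v^*\in D$ is a saddle point exactly when $G(v^*,\cdot)\le0$ on $D$, or equivalently $G(\cdot,v^*)\ge0$.

Now set
\[
\zeta_k=\xi_k-2P^{-1}(\Phi_k-\Phi_{k-1}),\qquad y_k=s_k+Ke_k+K\lambda_{k+1},
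\]
and consider the three points
\[
w_k=(\xi_k,\zeta_k,s_k+Ke_k),\qquad v_k=(\xi_{k+1},\xi_{k+1},y_k)\in D,\qquad w_k^+=(\xi_{k+1},\zeta_{k+1},y_k).
\]
By \eqref{algb}, $w_{k+1}-w_k^+=(0,0,K(2e_{k+1}-e_k))$. Since $\Vert Ke\Vert_W^2=e^TKe$, these displacements are summable:
\begin{equation}\label{eta}
\eta_k:=|w_{k+1}-w_k^+|\le\sqrt{N\beta\lambda_{\max}(L)}\,(2E_{k+1}+E_k).
\end{equation}
The step from $w_k$ to $w_k^+$ obeys two inequalities that contain no error term.

\begin{Proposition}\label{P2}
In the setting of Theorem \ref{T1}, for all $k\ge0$ and $v\in D$,
\begin{align}
G(v_k,v)&\le\langle w_k-w_k^+,\,v_k-v\rangle,\label{angle}\\
|w_k^+-v_k|&\le\theta\,|w_k-v_k|.\label{length}
\end{align}
\end{Proposition}
\begin{proof}
Let $v=[x,\lambda,s]$. Let $\alpha n_k$ be the argument of the projection in \eqref{alga} minus $\xi_{k+1}$. By the definitions of $P$ and $y_k$,
\[
n_k=P(\xi_k-\xi_{k+1})-2\Phi_k+\Phi_{k-1}-\col(0,y_k),
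\]
and so, by the definition of $\zeta_k$,
\[
\tfrac12P(\xi_k-\xi_{k+1})+\tfrac12P(\zeta_k-\zeta_{k+1})=n_k+\Phi_{k+1}+\col(0,y_k).
\]
The last component of $w_k-w_k^+$ is $-K\lambda_{k+1}$, and $KW$ is the identity on $S$. Therefore
\begin{align*}
\langle w_k-w_k^+,v_k-v\rangle
&=(n_k+\Phi_{k+1})^T(\xi_{k+1}-\xi)+y_k^T(\lambda_{k+1}-\lambda)-\lambda_{k+1}^T(y_k-s)\\
&\ge F(x_{k+1},\lambda)-F(x,\lambda_{k+1})-\lambda^Ty_k+\lambda_{k+1}^Ts=G(v_k,v).
\end{align*}
The inequality uses \eqref{proj} for $n_k$, and for $\Phi_{k+1}$ the fact that $F$ is convex in $x$ and affine in $\lambda$ on $\Lambda$. This proves \eqref{angle}.

The points $w_k^+$ and $v_k$ differ only in the second component, while the first component of $w_k-v_k$ is $\xi_k-\xi_{k+1}$. Hence \eqref{lip} and $P\succeq\nu I$ give
\[
|w_k^+-v_k|^2=2\Vert\Phi_{k+1}-\Phi_k\Vert_{P^{-1}}^2\le\frac{2\kappa_c^2}{\nu^2}\Vert\xi_{k+1}-\xi_k\Vert_P^2\le\theta^2|w_k-v_k|^2.\qedhere
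\]
\end{proof}

\subsection{Proof of Theorem 1}
By the identity $2\langle a-b,c-d\rangle=|a-d|^2-|b-d|^2-|a-c|^2+|b-c|^2$, Proposition \ref{P2} gives
\begin{equation}\label{key}
2G(v_k,v)+(1-\theta^2)|w_k-v_k|^2\le|w_k-v|^2-|w_k^+-v|^2,\qquad v\in D.
\end{equation}
Let $v^*$ be any saddle point; one exists by Proposition \ref{P1}. Since $G(v_k,v^*)\ge0$, the triangle inequality and \eqref{key} yield
\begin{equation}\label{fejer}
|w_{k+1}-v^*|-\eta_k\le|w_k^+-v^*|\le|w_k-v^*|.
\end{equation}
Thus $|w_k-v^*|+\sum_{j\ge k}\eta_j$ is nonincreasing, and $|w_k-v^*|$ has a finite limit. By \eqref{fejer}, $|w_k^+-v^*|$ has the same limit. Then \eqref{key} gives $w_k-v_k\to0$, and \eqref{length} gives $w_k-w_k^+\to0$.

In particular $(v_k)$ is bounded, so it has a cluster point $\bar v\in D$. Passing to the limit in \eqref{angle} gives $G(\bar v,v)\le0$ for every $v\in D$, so $\bar v$ is a saddle point. We may therefore take $v^*=\bar v$ above. The sequence $|w_k-\bar v|$ converges and has a subsequence tending to $0$, so $w_k\to\bar v$. Since $e_k\to0$, the iterates $(\xi_k,s_k)$ converge to this saddle point. Its $x$-component is optimal by Proposition \ref{P1}. \qed

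\begin{Remark}\label{nec}
This proof can start at any index, so it needs \eqref{lip} only for large $k$. Also, \eqref{angle} does not use Assumption 2(ii). If $(\xi_k,s_k)$ converges, then $w_k$, $w_k^+$ and $v_k$ have a common limit, which is a saddle point by \eqref{angle}. The second part of the proof of Proposition \ref{P1} then produces a KKT pair. Hence Assumption 2(ii) is necessary.
\end{Remark}

\begin{Remark}
The passage from \eqref{angle}--\eqref{length} to convergence is the HPE argument of \cite{SS,Svaiter}, and the use of a diagonal in a product space goes back to \cite{Pierra}. The midpoint of $\xi_k$ and $\zeta_k$ is the usual auxiliary sequence of the optimistic method; see \cite{TN24,TN26}. What we have not seen elsewhere is the use of the pair $(\xi_k,\zeta_k)$ as the state. Its meaning is clearest for a single agent. In that case $w_k\mapsto v_k\mapsto w_k^+$ is exactly Tseng's step \cite{Tseng} for the set $\{(\xi,\xi):\xi\in\Lambda\}$ and the map $(\xi,\zeta)\mapsto(0,2\Phi(\xi))$, which is monotone on that set. This accounts for the factor $2$ in \eqref{step}.
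\end{Remark}

\subsection{Proof of Theorem 2}
We first average the gap in the standard way (see, e.g., \cite{Nem}). Let $v^*=[x^*,\lambda^*,s^*]$. Since $w_0=(\xi_0,\xi_0,0)$, \eqref{eta} and \eqref{fejer} give
\begin{equation}\label{ball}
|w_k^+-v^*|\le|w_k-v^*|\le r_k:=|w_0-v^*|+\sum_{j<k}\eta_j\le R.
\end{equation}
Fix $v\in D$ and put $b_k=r_k+|v-v^*|$. Then $|w_0-v|\le b_0$, $|w_k^+-v|\le b_k$ and $b_{k+1}=b_k+\eta_k$, so
\[
|w_{k+1}-v|^2\le(|w_k^+-v|+\eta_k)^2\le|w_k^+-v|^2+b_{k+1}^2-b_k^2.
\]
Summing \eqref{key} now gives $2\sum_{k<t}G(v_k,v)\le b_t^2$. Let $\hat v=\frac1t\sum_{k<t}v_k=[\hat x,\hat\lambda,\hat y]$, so that $\hat\xi_t=\col(\hat x,\hat\lambda)$. By convexity,
\begin{equation}\label{gap}
G(\hat v,v)\le\frac{(R+|v-v^*|)^2}{2t}\qquad\text{for all }v\in D.
\end{equation}

Choose the test points $v'=[x^*,\hat\lambda,s^*+\hat y]$ and $v''=[\hat x,\lambda^*,0]$. By \eqref{saddle} and Proposition \ref{P1},
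\begin{align*}
G(\hat v,v')&=F(\hat\xi_t)-H(x^*,\hat\lambda,s^*)\ge F(\hat\xi_t)-F(\xi^*),\\
G(\hat v,v'')&=H(\hat x,\lambda^*,\hat y)-F(\hat\xi_t)\ge F(\xi^*)-F(\hat\xi_t).
\end{align*}
The definition of the norm gives $|v_k-v^*|^2\le2|w_k^+-v^*|^2$, so $|\hat v-v^*|\le\sqrt2R$ by \eqref{ball}. Since $P$ is block diagonal in $(x,\lambda)$, both test points lie within distance $|\hat v-v^*|+\Vert s^*\Vert_W\le(\sqrt2+1)R$ of $v^*$. The theorem follows from \eqref{gap}, because $(2+\sqrt2)^2/2<6$. \qed

\subsection{The constant $\kappa_c$ for nonlinear constraints}
\begin{Proposition}
Let Assumptions 1--3 hold, and let $\nabla f_i$ and $\nabla g_i$ be Lipschitz on $\Omega_i$. Fix $\xi_0\in\Lambda$, $\beta>0$ and the thresholds. Then there is a constant $\kappa_c$ such that \eqref{lip} and \eqref{step} hold for all sufficiently small $\alpha>0$.
\end{Proposition}
\begin{proof}
Fix a saddle point, and consider $\alpha\le1$ with $\alpha\beta\lambda_{\max}(L)\le\frac12$. Then $(2\alpha)^{-1}I\preceq P\preceq\alpha^{-1}I$, and $R\le c/\sqrt\alpha$ with $c$ independent of $\alpha$. Let $\kappa_c>0$ be a Lipschitz constant of $\Phi$ on $B=\{\xi\in\Lambda:\Vert\xi-\xi^*\Vert\le2c+1\}$, and take $\alpha$ small enough for \eqref{step}.

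Suppose that \eqref{lip} holds at all indices below $k$. Then so does \eqref{fejer}, and $|w_j-v^*|\le R$ for $0\le j\le k$. Hence $\Vert\xi_j-\xi^*\Vert\le2c$ for $j\le k$, and $\Vert s_k+Ke_k-s^*\Vert_W\le c/\sqrt\alpha$. Since $\xi_k\in\Lambda$ and $\mathcal P_\Lambda$ is nonexpansive, \eqref{alga} gives $\Vert\xi_{k+1}-\xi_k\Vert\le c'\sqrt\alpha$, with $c'$ independent of $k$ and $\alpha$. If $c'\sqrt\alpha\le1$, then $\xi_k,\xi_{k+1}\in B$, so \eqref{lip} holds at index $k$. Induction completes the proof.
\end{proof}

\end{document}
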